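# Retrievers Contain Quotients: The Recall–Memory Tradeoff for Long Path Queries on Connected Relation-Tracing Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Dense retrieval is known to need very large node embeddings to answer every path query on a random knowledge graph. This does not tell us which graphs admit compact retrievers, or what a frequently wrong retriever must know. We answer both questions for connected graphs whose $k$ relations permute the $n$ nodes, under sufficiently long random queries.

Suppose any deterministic system returns $B$ candidates and has recall $\rho>\varepsilon$ on queries that exceed the mixing time by a factor $\mathrm{poly}(kB/\varepsilon)$. We show that its outputs reveal an approximate *quotient* of the graph: a table describing, up to error $\varepsilon$, how the relations permute blocks of at most $B/(\rho-\varepsilon)$ nodes. A list containing such a table can be computed in polynomial time for fixed $k,B,\varepsilon$. In general, quasi-polynomial time is sufficient and necessary.

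For $k\le n$ and queries of large enough polynomial length, this determines the best recall of dense retrievers that decide on each node separately. With $M$ bits it is $\min\{1,B/\beta\}$, where $\beta$ is the least block size of a quotient describable in $M$ bits. The formula holds on every such graph, up to $O(\log^2n)$ bits and $1/n$ in recall. A coarser version holds for top-$B$ scoring.

## 1 Introduction

A multi-hop query to a knowledge graph (KG) names a starting entity and a chain of relations: start at an employee, find their mentor, then that person's successor. A system can follow the chain at query time, or score candidates using embeddings prepared in advance.

Shirzad et al. (2026) prove that the second approach can be very expensive. On a graph built from random permutations, a dense retriever that answers every query of logarithmic length needs $\Omega(n\log n)$ bits per node. They interpret this as saying that relation tracing requires knowledge of the whole graph, and use it to motivate SeedER, which processes a subgraph at query time.

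That interpretation cannot hold for every graph. Suppose the entities fall into blocks of ten, and each relation sends blocks to blocks. A retriever can store just the graph of blocks, follow the query there, and return ten candidates with perfect recall. It knows nothing about how individual entities are matched between blocks. The graph of blocks is called a *quotient*.

Could a learned representation exploit some other kind of structure? It might store overlapping clusters, approximate coordinates, or a code with no evident relation to the graph. It might also save memory by giving up on most queries.

We show that, for connected permutation graphs and long random queries, none of these choices avoids storing a quotient.

- **Extraction.** Black-box access to a retriever yields a list containing an approximate quotient with blocks of size about $B/\rho$ or less (Theorem A.1). For fixed $k$, $B$ and accuracy, queries need only be a constant factor longer than the mixing time.
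- **Memory.** For $k\le n$ and queries of large enough polynomial length, following a quotient is an optimal dense retriever with per-node decisions, up to $O(\log^2n)$ bits and $1/n$ in recall (Theorem B.1). Theorem B.3 treats top-$B$ scoring, with larger losses.
- **Sharpness.** On one family of graphs, both the quasi-polynomial list size and the $\log^2n$ term are necessary (Proposition C.1).

## 2 Background and Problem Setting

Following Shirzad et al. (2026), a *relation-tracing graph* $G$ consists of permutations $\sigma_1,\dots,\sigma_k$ of $V=[n]$. Throughout, $G$ is connected, $n\ge2$, and logarithms are binary.

**Queries.** Let $A=\{0,\dots,k\}$ and $a=k+1$, where $0$ is a padding symbol acting as the identity. Write $vw$ for the node reached from $v$ along the word $w$. A query $(s,w)$ has answer $sw$. We draw $w$ uniformly from $A^L$, so the number of hops is binomial and at most $L$.

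The *mixing time* $\tau$ is the least $t\ge1$ such that $vw$, for uniform $w\in A^t$, is within total variation distance $1/4$ of uniform for every $v$. After $j\tau$ or more steps, the distance is at most $2^{-j}$ (Levin and Peres, 2017, Section 4.5).

**Retrievers.** For a fixed source $s$, a retriever is any function $f$ from $A^L$ to sets of at most $B$ nodes. Its recall is $\rho=\Pr[sw\in f(w)]$, and its mean output size is $b=\mathbb E|f(w)|$.

**Summaries.** A *summary* is a finite set $H$ with a map $c\mapsto cr$ for each $r\in[k]$. An *$\varepsilon$-fit* of $H$ to $G$ is a family of disjoint, possibly empty blocks $V_c\subseteq V$, indexed by $c\in H$, such that
$$\sum_{c:\;V_c\,r=V_{cr}}|V_c|\ge(1-\varepsilon)n\qquad\text{for every }r\in[k].$$
A *quotient* is a summary with a $0$-fit whose blocks are all nonempty. Connectivity forces these blocks to have equal size. A summary records how blocks are permuted, but not which nodes belong to them.

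## 3 Related Work

The closest work is that of Shirzad et al. (2026), whose lower bounds cover both per-node decisions and top-$B$ scoring. They require random graphs and correctness on every query, but apply to shorter queries than our exact memory formula. Ravfogel et al. (2026) prove related counting bounds for error-free multi-hop recall in transformers. Quotients have long served as path indexes in databases (Milo and Suciu, 1999; Fan et al., 2012).

Richens et al. (2025) extract a world model from a competent agent by asking for its actions at observed states. Our oracle never reveals an intermediate node and may be wrong on most inputs.

Identifying states by their behavior on suffixes is the Myhill–Nerode idea. It underlies automata learning (Angluin, 1987), including learning with random errors (Ron and Rubinfeld, 1995), and the world-model tests of Vafa et al. (2024).

Recovery from small agreement is list decoding. We borrow from the Goldreich–Levin algorithm, in Rackoff's form, the device of guessing a few facts to obtain exponentially many consistent queries (Goldreich and Levin, 1989). Extensions to homomorphism codes assume a known finite domain group (Dinur et al., 2008; Guo and Sudan, 2014; Babai et al., 2018). Here the group is unknown, and we see only candidates for the image of one point.

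## 4 What a retriever must contain

> **Informal version of Theorem A.1.** Suppose a retriever returns at most $B$ nodes and has recall $\rho>\varepsilon$ from one source, with $L\ge\mathrm{poly}(kB/\varepsilon)\,\tau$. Its outputs yield a list of summaries, one of which has an $\varepsilon$-fit with blocks of size at most $B/(\rho-\varepsilon)$. For fixed $k,B,\varepsilon$, this takes time polynomial in $n$ and $L$.

The statement applies equally to dense indexes, rerankers and agents. Following the summary nearly reproduces the recall on queries of much fewer than $1/\varepsilon$ hops (Proposition A.5). On random graphs with fixed $k\ge2$ and $B$, any constant recall at length $\Theta(\log n)$ reveals almost all edges, up to renaming nodes (Corollary A.6).

A perfect retriever treats two query prefixes alike whenever they reach the same node. An imperfect one need not, so we guess pairs of prefixes that reach the same node and average the retriever over them. A few correct guesses make its behavior depend almost entirely on the current node, while preserving recall in expectation.

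Each node then has a behavior vector. Few nodes can have nearly the same vector, because a single output list would have to cover all their different answers. A convexity argument shows that the relations preserve closeness between these vectors. Their clusters therefore form an approximate quotient.

## 5 Recall and memory on a given graph

We measure a dense retriever by the bits it uses to evaluate one candidate: its model, the source embedding, and the candidate embedding. All three may be trained on $G$. Let $\beta_G(M)$ be the least block size of a quotient describable in $M$ bits.

> **Informal version of Theorem B.1.** Let $k\le n$ and $L\ge\mathrm{poly}(n)$. Among $M$-bit dense retrievers that decide on each node separately and return at most $B$ nodes on average, the best recall is
> $$\min\{1,\;B/\beta_G(M)\},$$
> up to a change of $O(\log^2n)$ in $M$ and $1/n$ in recall.

Thus rapid neighborhood growth does not by itself make this kind of retrieval hard. An algebraically defined expander has a short description and admits perfect retrieval with $O(\log n)$ bits, however its nodes are named.

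Random graphs with fixed $k\ge2$ lie at the other extreme. With high probability their relations generate at least the alternating group (Dixon, 1969), so the only block sizes are $1$ and $n$. Their description length is $(k-1+o(1))n\log n$: each isomorphism class contains at most $n!$ of the $(n!)^k$ graphs, and breadth-first numbering gives a matching encoding. At this threshold, recall jumps from at most $(B+1)/n$ to $1$.

## 6 Conclusion, Limitations, & Future Work

For long random path queries on connected permutation graphs, the quotients of a graph determine how compactly it can be served. A suitable quotient can be recovered, within a list, from any successful retriever.

The proofs use bijective relations and padded queries. The exponents are large, so the extraction algorithm is not a practical procedure. The exact memory formula needs polynomial query length and places no limit on decoding time. Many-to-many relations and queries shorter than the mixing time are not covered.

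## References

- D. Angluin. Learning regular sets from queries and counterexamples. *Information and Computation*, 1987.
- L. Babai, T. Black, and A. Wuu. List-decoding homomorphism codes with arbitrary codomains. arXiv:1806.02969, 2018.
- I. Dinur, E. Grigorescu, S. Kopparty, and M. Sudan. Decodability of group homomorphisms beyond the Johnson bound. *STOC*, 2008.
- J. Dixon. The probability of generating the symmetric group. *Mathematische Zeitschrift*, 1969.
- W. Fan, J. Li, X. Wang, and Y. Wu. Query preserving graph compression. *SIGMOD*, 2012.
- J. Friedman, A. Joux, Y. Roichman, J. Stern, and J.-P. Tillich. The action of a few permutations on $r$-tuples is quickly transitive. *Random Structures & Algorithms*, 1998.
- O. Goldreich and L. Levin. A hard-core predicate for all one-way functions. *STOC*, 1989.
- A. Guo and M. Sudan. List decoding group homomorphisms between supersolvable groups. *RANDOM*, 2014.
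- D. Levin and Y. Peres. *Markov Chains and Mixing Times*, second edition. AMS, 2017.
- T. Milo and D. Suciu. Index structures for path expressions. *ICDT*, 1999.
- S. Ravfogel, G. Yehudai, J. Bruna, and A. Bietti. Geometric factual recall in transformers. arXiv:2605.12426, 2026.
- J. Richens, D. Abel, A. Bellot, and T. Everitt. General agents contain world models. *ICML*, 2025.
- D. Ron and R. Rubinfeld. Learning fallible deterministic finite automata. *Machine Learning*, 1995.
- H. Shirzad, F. Wenkel, D. Beaini, D. Sutherland, and E. Noutahi. SeedER: Seed-Expand-Retrieve for efficient knowledge graph retrieval. arXiv:2605.23753, 2026.
- K. Vafa, J. Chen, A. Rambachan, J. Kleinberg, and S. Mullainathan. Evaluating the world model implicit in a generative model. *NeurIPS*, 2024.

# Appendix

## A Extraction from a black-box retriever

### A.1 The extraction theorem

**Theorem A.1.** There are an absolute constant $C$ and a randomized algorithm with the following property. Let $G$ be a connected relation-tracing graph with mixing time $\tau$. Let
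$$0<\varepsilon\le\tfrac12,\qquad P=\lceil100(k+1)B/\varepsilon\rceil,\qquad L\ge P^C\tau.$$
Let $f$ return at most $B$ nodes, with mean output size $b$ and recall $\rho>\varepsilon$ from some source $s$.

Given $n,k,B,\varepsilon,L$ and oracle access to $f$, the algorithm runs in time $\mathrm{poly}(n,L,P)$ and outputs a summary $H$ with at most $nP^2$ elements. With probability at least $(nP)^{-C\log P}$, this summary has an $\varepsilon$-fit to $G$ in which every block has size at most $b/(\rho-\varepsilon)$.

Independent repetition gives a list of $(nP)^{O(\log P)}$ summaries containing a successful one with probability $0.99$.

**Notation.** A *profile* of depth $D$ is a function $h:A^D\to[0,1]^V$ with $\sum_t h(z)_t\le B$ for every $z$. We view $f$ as a profile. For a prefix $u$, let $h^u(z)=h(uz)$. With uniform $z$, define
$$\|h\|^2=\mathbb E_z\sum_t h(z)_t^2,\qquad |h|=\mathbb E_z\sum_t h(z)_t,\qquad R(h,v)=\mathbb E_z\,h(z)_{vz}.$$
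For uniform $u$ of any fixed length at most $D$,
$$\|h-g\|^2=\mathbb E_u\|h^u-g^u\|^2,\qquad |h|=\mathbb E_u|h^u|,\qquad R(h,v)=\mathbb E_uR(h^u,vu).\tag{1}$$
Cauchy–Schwarz and the fact that each word permutes $V$ give, respectively,
$$|R(h,v)-R(g,v)|\le\|h-g\|,\qquad \sum_vR(h,v)=|h|\le B.\tag{2}$$
Finally, let
$$\mathrm{Err}_j(h,v)=\min_{(g_y)_{y\in V}}\mathbb E_{u\in A^j}\|h^u-g_{vu}\|^2\le B.$$
This measures how far $h$ is from depending on its first $j$ letters only through the node reached. The minimum is attained by the profiles $g_y=\mathbb E[h^u\mid vu=y]$, with $g_y=0$ for unreachable $y$.

**Algorithm.** Set
$$\xi=P^{-1},\quad q=P^2,\quad\gamma=P^{-10},\quad\delta=P^{-30},\quad T=\lceil32\log_{3/2}P\rceil,\quad m=\Big\lfloor\frac{L}{3\cdot2^T}\Big\rfloor.$$
We have $P\ge400$ and $\varepsilon/2\ge100\xi$. For large enough $C$, also $m\ge P^{50}\tau$. Walks of at least $m$ steps are therefore within total variation distance $\delta$ of uniform.

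1. **Average.** Start with $h=f$. For $\Lambda=3m2^{T-1},\dots,6m,3m$, flip a fair coin. On heads, draw independent uniform $u,u'\in A^\Lambda$ and replace $h$ by $(h^u+h^{u'})/2$. Call the final profile $F$. Its depth is at least $3m$.
2. **Sample.** Choose $i$ uniformly from $\{m,\dots,2m-1\}$. Choose $\theta$ uniformly from the $P^6$ multiples of $\gamma$ in $(P^{-4},2P^{-4}]$. Draw $N=nP$ independent uniform words $u_j\in A^i$. For each $j$ and $r\in A$, create a *point* $(j,r)$ with profile $F^{u_jr}$.
3. **Cluster.** Estimate all distances between these profiles to within $\gamma$. Join two points if their estimate is at most $\theta$. Let $H$ be the set of connected clusters.
4. **Link.** For each cluster $c$, choose $j$ with $(j,0)\in c$, and let $cr$ be the cluster of $(j,r)$. If no such $j$ exists, put $cr=c$.

*Proof of Theorem A.1.* One evaluation of $F$ uses at most $2^T=P^{O(1)}$ oracle calls. Each squared distance is the mean of a variable in $[0,2B]$. By Hoeffding's inequality, $O(B^2\gamma^{-4}\log(aN))$ samples per pair estimate all squared distances to within $\gamma^2$, with probability at least $3/4$. The distances are then accurate to within $\gamma$. This proves the time bound, and $|H|\le aN\le nP^2$.

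Put $\lambda=(\rho-\varepsilon)/b$, which lies in $(0,1)$ since $\rho\le b$. Call $F$ *good* if some node $v$ satisfies
$$\mathrm{Err}_{3m}(F,v)\le\delta,\qquad R(F,v)-\lambda|F|\ge\varepsilon/2.\tag{3}$$
By Lemma A.2, $F$ is good with probability at least $P^{-1}(2nP^3)^{-T}$. Given a good $F$, Lemma A.4 supplies an $\varepsilon$-fit with blocks smaller than $1/\lambda$, with probability at least $1/2$. Since $T=O(\log P)$, the result follows. ∎

### A.2 Averaging over colliding prefixes

**Lemma A.2.** Step 1 produces a good profile with probability at least $P^{-1}(2nP^3)^{-T}$.

*Proof.* We first analyze an ideal process that knows $G$. It maintains a pair $(h,v)$, initially $(f,s)$. At the stage with length $\Lambda$, let
$$e_1=\mathrm{Err}_\Lambda(h,v),\qquad e_2=\mathrm{Err}_{2\Lambda}(h,v).$$
If $e_1\le2e_2/3$, it does nothing. Otherwise it draws uniform $u\in A^\Lambda$, then uniform $u'\in A^\Lambda$ conditioned on $vu'=vu$, and moves to
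$$h'=(h^u+h^{u'})/2,\qquad v'=vu.$$
Both words are marginally uniform. By (1), this preserves $R(h,v)$ and $|h|$ in expectation.

To bound the new error, let $(g_y)$ attain $e_2$. Define $\tilde g_y(xz)=g_{yx}(z)$ for $x\in A^\Lambda$, and put
$$X=h^u-\tilde g_{v'},\qquad X'=h^{u'}-\tilde g_{v'}.$$
Then $\mathbb E\|X\|^2=\mathbb E\|X'\|^2=e_2$. Given $v'$, the two words are independent and identically distributed, so $\mathbb E\|X-X'\|^2=2e_1$. Using $(g_y)$ in the definition of the new error, the parallelogram identity gives
$$\mathbb E\,\mathrm{Err}_\Lambda(h',v')\le\mathbb E\Big\|\frac{X+X'}2\Big\|^2=e_2-\frac{e_1}2\le\frac23e_2.$$
In either case, the stage halves the horizon and multiplies the expected error by at most $2/3$. At the end,
$$\mathbb E\,\mathrm{Err}_{3m}(F,v)\le B(2/3)^T\le P^{-31}.$$
Thus the first condition of (3) fails with probability at most $1/P$. The variable $R(F,v)-\lambda|F|$ is at most $1$ and has mean $\rho-\lambda b=\varepsilon$. It is therefore at least $\varepsilon/2$ with probability at least $\varepsilon/2$.

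At an averaging stage, let $p$ be the probability that a fresh uniform word takes $v$ to the chosen $v'$. There are at most $n$ possible endpoints, so $\Pr[p<1/(nP^3)]\le P^{-3}$. Since $T\le P^2$, the ideal process satisfies (3) and has $p\ge1/(nP^3)$ at every averaging stage with probability at least $\varepsilon/2-2/P\ge1/P$.

Consider any such sequence of choices. The ratio of its probability under Step 1 to its ideal probability has a factor $1/2$ for each idle stage and $p/2$ for each averaging stage. The ratio is at least $(2nP^3)^{-T}$. Summing over these sequences proves the lemma. ∎

### A.3 Geometry of a good profile

Fix $(F,v)$ satisfying (3), and let $(g_y)$ be the conditional means attaining $\mathrm{Err}_{3m}(F,v)$. For $0\le j\le2m$, define profiles
$$\mu_j(y)(xz)=g_{yx}(z),\qquad x\in A^{3m-j}.$$
Write
$$d_j(y,y')=\|\mu_j(y)-\mu_j(y')\|,\qquad\kappa_j(y,y')=\max\{0,\,1-d_j(y,y')^2/\xi^2\}.$$
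For a function $\kappa$ on pairs, let $(\kappa\circ r)(y,y')=\kappa(yr,y'r)$ and $\|\kappa\|_2^2=\sum_{y,y'}\kappa(y,y')^2$.

**Lemma A.3.** For $0\le j\le2m$, the following hold.

- (a) $\mathbb E_{u\in A^j}\|F^u-\mu_j(vu)\|^2\le\delta$.
- (b) Any profile of the same depth is within distance $\xi$ of $\mu_j(y)$ for at most $q$ nodes $y$.
- (c) Any set of nodes with $d_j$-diameter at most $\xi$ has size less than $1/\lambda$.
- (d) For the random index $i$ of Step 2 and each $r\in[k]$,
$$\mathbb E_i\|\kappa_{i+1}\circ r-\kappa_{i+1}\|_2^2\le2anq/m.$$

*Proof.* By (1), the left side of (a) equals $\mathrm{Err}_{3m}(F,v)$.

Next, $R(\mu_j(y),y)$ and $R(F,v)$ are both averages of $R(g_t,t)$ over the endpoint $t$ of a walk with at least $m$ steps. They therefore differ by at most $2\delta$. The same argument for $|g_t|$ gives a difference of at most $2B\delta$. Hence, for every $y$,
$$R(\mu_j(y),y)\ge R(F,v)-\xi\ge99\xi,\qquad|\mu_j(y)|\le|F|+\xi.\tag{4}$$

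If $\|h-\mu_j(y)\|\le\xi$, then $R(h,y)\ge\xi$ by (2) and (4). These recalls sum to at most $B$, so there are at most $B/\xi\le q$ such nodes. This proves (b).

For (c), take a set $Y$ of diameter at most $\xi$ and a node $y_0\in Y$. By (2) and (4),
$$|Y|\,\bigl(R(F,v)-2\xi\bigr)\le\sum_{y\in Y}R(\mu_j(y_0),y)\le|F|+\xi.$$
By (3), $\lambda(|F|+\xi)\le R(F,v)-99\xi$. Thus $\lambda|Y|<1$.

For (d), the definition gives the exact identity $\mu_j(y)^r=\mu_{j+1}(yr)$ for $j<2m$. Consequently $d_j^2=\mathbb E_{r\in A}[d_{j+1}^2\circ r]$, and convexity yields
$$0\le\kappa_j\le\mathbb E_{r\in A}[\kappa_{j+1}\circ r].$$
Each relation permutes the pairs of nodes. Expanding the square therefore gives
$$\mathbb E_{r\in A}\|\kappa_{j+1}\circ r-\kappa_j\|_2^2\le\|\kappa_{j+1}\|_2^2-\|\kappa_j\|_2^2.$$
The right side telescopes, and $\|\kappa_{2m}\|_2^2\le nq$ by (b). Hence
$$\mathbb E_i\sum_{r\in A}\|\kappa_{i+1}\circ r-\kappa_i\|_2^2\le anq/m.$$
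Combining the terms for $r$ and $0$ proves (d). ∎

### A.4 Recovering the blocks

**Lemma A.4.** Given a good $F$, with probability at least $1/2$, Steps 2–4 output a summary with an $\varepsilon$-fit whose blocks are smaller than $1/\lambda$.

*Proof.* Drop the subscript $i+1$ from $\mu,d,\kappa$. Form an auxiliary graph on $V$ by joining nodes at distance at most $\theta$.

A connected set of $q+1$ nodes would have diameter at most $q\theta\le\xi$, contrary to Lemma A.3(b). Thus every component has at most $q$ nodes and diameter at most $\xi$. By Lemma A.3(c), its size is less than $1/\lambda$.

The *state* of a point $(j,r)$ is $vu_jr$. Call the point *inaccurate* if its profile is farther than $\gamma$ from $\mu(vu_jr)$. We flag nodes for four reasons.

1. **Ambiguous distance.** Flag $y$ if $|d(y,y')-\theta|\le3\gamma$ for some $y'$. Only pairs at distance at most $\xi$ can qualify. There are at most $nq$ of these, and each qualifies for at most seven choices of $\theta$. The expected count is at most $7nP^{-4}$.
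2. **Changed distance.** Flag $y$ and $yr$ if $|\kappa(yr,y'r)-\kappa(y,y')|\ge\gamma^2$ for some $y'$ and $r\in[k]$. By Lemma A.3(d), the expected count is at most $4a^2nq/(m\gamma^4)\le nP^{-4}$.
3. **Missing sample.** Flag $y$ if it is not among $vu_1,\dots,vu_N$. At most $2\delta n$ nodes have sampling probability below $1/(2n)$. Every other node is missed with probability at most $e^{-P/2}$. The expected count is at most $nP^{-4}$.
4. **Inaccurate point.** For each inaccurate point, flag its state and every $y$ with $\mu(y)$ within $\xi$ of its profile. By Lemma A.3(a,b), the expected count is at most $(q+1)aN\delta/\gamma^2\le nP^{-4}$.

Call a component *sound* if it has no flagged node. By Markov's inequality, with probability at least $3/4$, unsound components contain at most $40nP^{-4}q\le\xi n$ nodes. With probability at least $1/2$, this holds and all distance estimates are accurate. Assume both events.

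*The points with states in a sound component $Y$ form exactly one cluster.* Take such a point, with state $y$. It is accurate by the fourth rule. That rule also puts every inaccurate point at distance more than $\xi-\gamma>\theta+\gamma$ from it, so it is joined to none of them. Its estimated distance to an accurate point with state $y'$ is within $3\gamma$ of $d(y,y')$. By the first rule, these points are joined exactly when $d(y,y')\le\theta$. Every node of $Y$ is the state of a point, by the third rule, so the claim follows.

*If $Y,Y'$ are sound and $Yr$ meets $Y'$, then $Yr=Y'$.* Take $y\in Y$ with $yr\in Y'$, and any other node $y'$. Suppose exactly one of $(y,y')$ and $(yr,y'r)$ is an auxiliary edge. By the first rule, the other pair has distance greater than $\theta+3\gamma$. Since $\theta+3\gamma\le\xi$, their $\kappa$-values differ by at least
$$\frac{(\theta+3\gamma)^2-\theta^2}{\xi^2}\ge\gamma^2.$$
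This contradicts the second rule. Thus $r$ maps the neighbors of $y$ onto the neighbors of $yr$. Induction along paths gives $Yr=Y'$.

For the cluster $c$ of a sound component $Y$, set $V_c=Y$. Give all other clusters empty blocks. If $V_c\,r=V_{c'}$ for two sound components, the point $(j,r)$ used in Step 4 has its state in $V_{c'}$, so $cr=c'$.

Therefore $y$ lies in a block satisfying $V_c\,r=V_{cr}$ whenever both $y$ and $yr$ lie in sound components. For each $r$, this excludes at most $2\xi n\le\varepsilon n$ nodes. ∎

### A.5 Traversal and random graphs

**Proposition A.5.** Suppose $H$ has an $\varepsilon$-fit with blocks of size at most $\beta$. On query $(s,w)$ with $s\in V_c$, return a fixed set of $\min\{B,|V_{cw}|\}$ nodes of $V_{cw}$. For any word with $\ell\ge1$ hops and a uniform source, the recall is at least $(1-\varepsilon\ell)\min\{1,B/\beta\}$.

*Proof.* Each node along the path is uniform. With probability at least $1-\varepsilon\ell$, every hop starts in a block that it maps correctly. The sources with this property form a union of blocks, and $w$ maps each such $V_c$ bijectively onto $V_{cw}$. The output covers at least a fraction $\min\{1,B/\beta\}$ of that block. ∎

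We also need bounds on mixing time. For $g:V\to\mathbb R$, let $\bar g(v)=\mathbb E_{r\in A}\,g(vr)$. Then
$$\|g\|_2^2-\|\bar g\|_2^2=\frac1{a^2}\sum_{0\le r<r'\le k}\|g\circ\sigma_r-g\circ\sigma_{r'}\|_2^2\ge\frac1{a^2}\sum_{r=1}^k\|g-g\circ\sigma_r\|_2^2.\tag{5}$$
If $g$ has mean zero, its maximum and minimum differ by at least $\|g\|_2/\sqrt n$. Cauchy–Schwarz along a simple path between them bounds the last sum below by $\|g\|_2^2/n^2$. Hence every connected graph has
$$\tau=O(a^2n^2\log n).\tag{6}$$

**Corollary A.6.** Fix $k\ge2$, $B$, and $\rho_0,\eta\in(0,1)$. There is a constant $C'$ such that, with probability $1-o(1)$, a graph of $k$ independent uniform permutations has the following property. For $L\ge C'\log n$, any retriever with output budget $B$ and recall at least $\rho_0$ from some source yields a list of summaries in time $\mathrm{poly}(n,L)$. Each has $O(n)$ elements, and with probability $0.99$, one has an $\eta$-fit whose nonempty blocks are single nodes.

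*Proof.* Friedman et al. (1998, Theorem 2.2) show that there is $c_0>0$ such that, with probability $1-o(1)$, every set $S$ containing at most half the ordered pairs of distinct nodes satisfies
$$\sum_{r=1}^k|Sr\setminus S|\ge c_0|S|.$$
Applying this to the pairs whose first node lies in a given set shows that $G$ is an expander. Cheeger's inequality and (5) give $\tau=O(\log n)$.

Apply Theorem A.1 with a constant $\varepsilon\le\rho_0/2$, obtaining blocks of size at most $\beta=2B/\rho_0$. Let $S$ consist of the ordered pairs of distinct nodes sharing a block. Then $|S|\le\beta n$ and $|Sr\setminus S|\le\varepsilon\beta n$. For large $n$, expansion gives $|S|\le k\varepsilon\beta n/c_0$.

Discarding the nonsingleton blocks therefore leaves an $\varepsilon(1+k\beta/c_0)$-fit. Choose $\varepsilon$ small enough that this error is at most $\eta$. ∎

## B The memory needed for dense retrieval

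Let $K$ denote prefix Kolmogorov complexity, given $n,k,L$. For a summary, it is the length of a shortest program printing an isomorphic copy. Let $\beta_G(M)$ be the least block size of a quotient $Q$ of $G$ with $K(Q)\le M$, or $n$ if there is none.

A *dense retriever of size $M$* consists of a program $z$ and binary embeddings $(x_v)_{v\in V}$ with $|z|+2\max_v|x_v|\le M$. All may depend on $G$. The program knows $n,k,L$ and evaluates candidate $t$ from $(s,t,x_s,x_t,w)$.

A *decision retriever* accepts or rejects each candidate. A *scoring retriever* assigns rational scores and returns the top $B$ nodes, breaking ties by identifier. Recall and mean output size now also average over a uniform source. The proofs remain valid relative to any fixed oracle, so a graph-independent decision rule or score comparison can be supplied for free.

### B.1 Retrieval by independent decisions

**Theorem B.1.** There is an absolute constant $C$ with the following property. Let $G$ be a connected relation-tracing graph with $k\le n$, and let $L\ge n^C$ and $M\ge C\log n$. Let $\rho^*$ be the greatest recall of a decision retriever of size $M$ whose mean output size is at most an integer $B\ge1$. Then
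$$\min\Big\{1,\frac{B}{\beta_G(M-C\log n)}\Big\}\le\rho^*\le\min\Big\{1,\frac{B}{\beta_G(M+C\log^2n)}\Big\}+\frac1n.$$

*Proof.* For the lower bound, take a quotient $Q$ with block size $\beta$, and put its shortest description in $z$. Mark $\min\{B,\beta\}$ nodes in each block. Let $x_v$ record the block of $v$ and whether $v$ is marked. Follow $w$ in $Q$ from the source's block, and accept the marked nodes of the final block. This uses $K(Q)+O(\log n)$ bits. The answer is uniform, so recall is $\min\{1,B/\beta\}$.

For the upper bound, put $\beta_*=\beta_G(M+C\log^2n)$. Since $K(G)=O(n^3)$, we may assume $M=O(n^3)$; otherwise $\beta_*=1$.

For each $s,t$, let $f_{st}(w)$ be $\{t\}$ if the retriever accepts $t$ on $(s,w)$, and empty otherwise. Then $K(f_{st})\le M+O(\log n)$. Let $\rho_{st}$ be its recall from $s$, and $b_{st}$ its mean output size.

If $\rho_{st}>n^{-2}$, Lemma B.2 gives $\beta_*\le b_{st}/(\rho_{st}-n^{-2})$. In every case, therefore,
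$$\rho_{st}\le b_{st}/\beta_*+n^{-2}.$$
Summing over $t$ and averaging over $s$ bounds recall by $B/\beta_*+1/n$. ∎

**Lemma B.2.** Let $k\le n$ and $L\ge n^C$, for a sufficiently large absolute constant $C$. Suppose $f$ returns at most one node, with mean output size $b_f$ and recall $\rho_f>n^{-2}$ from some source. Then $G$ has a quotient $Q$ with block size at most $b_f/(\rho_f-n^{-2})$ and
$$K(Q)\le K(f)+O(\log^2n).$$

*Proof.* Apply Theorem A.1 with $B=1$ and $\varepsilon=n^{-2}$. Here $P=n^{O(1)}$, and (6) verifies the length requirement. The success probability is at least $p=2^{-O(\log^2n)}$.

We next give a short description of a successful run. For this fixed $f$, at most $n(n!)^k$ graph–source pairs satisfy the hypotheses. For any collection of these pairs, some outcome of the algorithm's random choices succeeds on at least a fraction $p$ of them. Greedy selection therefore gives at most
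$$1+p^{-1}\ln\bigl(n(n!)^k\bigr)$$
outcomes that together succeed on all pairs. This list is computable from $f$ by exhaustive search. An index of $O(\log^2n)$ bits identifies a summary $H$ that succeeds for our graph and source.

Since $\varepsilon n<1$, its fit is exact. The elements of $H$ with nonempty blocks form a quotient. By connectivity, they are precisely the elements reachable from any one of them. Naming one costs $O(\log n)$ further bits. ∎

### B.2 Retrieval by scoring

Membership in the top $B$ depends on every embedding. We therefore use comparisons among a few nodes to refine a quotient repeatedly.

**Theorem B.3.** There is an absolute constant $C$ with the following property. Let $G$ be a connected relation-tracing graph with $k\le n$, and let $L\ge n^C$. If a scoring retriever of size $M$ has recall $\rho>0$, then
$$\beta_G\Big(\frac{C(M+\log^2n)\log n}{\rho}\Big)\le\frac{16B}{\rho}.$$

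*Proof.* Fix a source $s$ with recall at least $\rho$. Suppose we have a quotient $Q$ with block size $\beta>16B/\rho$. In particular, $\rho>16/n$.

Let $p=\lceil8/\rho\rceil$. Choose a uniform block, then a uniform sequence of distinct nodes $t_1,\dots,t_p$ within it. Let $f(w)=\{t_1\}$ if $sw$ lies in this block and $t_1$ outranks $t_2,\dots,t_p$. Otherwise let $f(w)$ be empty.

This function is determined by $Q$, two block names, the program, and $p+1$ embeddings and identifiers. Thus
$$K(f)\le K(Q)+O\bigl(p(M+\log n)\bigr).$$

By symmetry, $\mathbb E\,b_f=\beta/(np)$. Whenever the answer is in the top $B$, the probability that any of $p-1$ random other nodes in its block outranks it is at most
$$(p-1)\frac{B-1}{\beta-1}\le\frac8\rho\cdot\frac B\beta\le\frac12.$$
Since $t_1$ is uniform, $\mathbb E\rho_f\ge\rho/(2n)$. Consequently,
$$\mathbb E\Big[\rho_f-\frac2\beta b_f\Big]\ge\frac\rho{2n}-\frac2{np}\ge\frac\rho{4n}>n^{-2}.$$
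Some choice therefore has $\rho_f-n^{-2}>2b_f/\beta$. Lemma B.2 gives a quotient with block size below $\beta/2$ and complexity at most $K(Q)+O((M+\log^2n)/\rho)$.

Start from the one-block quotient and repeat. After at most $\log n$ rounds, the block size is at most $16B/\rho$. ∎

The construction in Theorem B.1, with scores $0$ and $1$, gives the corresponding lower bound on recall.

## C A hard family for extraction

The following construction is related to the list-size examples for homomorphism codes of Guo and Sudan (2014).

**Proposition C.1.** Let $n=2^d$, where $d\ge8$ is divisible by four. There is a family of connected graphs with $5d/4$ relations, and one decision retriever of size $O(1)$, with the following properties for every $L$.

1. The retriever returns one node and has recall at least $n^{-1/4}$ from every source of every graph in the family.
2. Each fixed summary is a quotient with block size at most $\sqrt n$ for at most a fraction $2^{-d^2/8}$ of the family.

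*Proof.* Let $V=\mathbb F_2^d$ and $c=d/4$. The first $d$ relations add the unit vectors. Relation $d+j$ adds a vector $y_j$. The family ranges over all choices of $y_1,\dots,y_c$.

The retriever follows the first $d$ relations and ignores the others. It is correct whenever each ignored relation occurs an even number of times. Since $2c\le a$, this event has probability
$$2^{-c}\sum_{J\subseteq[c]}(1-2|J|/a)^L\ge2^{-c}=n^{-1/4}.$$

The blocks of any quotient are permuted by every translation, so they are the cosets of a subspace $W$. The isomorphism type of the quotient determines $W$, as the set of sums of unit vectors that act trivially. It also determines each $y_j$ modulo $W$. If $|W|\le\sqrt n$, the fraction of compatible graphs is at most $(|W|/n)^c\le2^{-d^2/8}$. ∎

Apply Theorem A.1 to this family with $\varepsilon=n^{-2}$ and sufficiently large polynomial $L$. Its conclusion requires an exact quotient with blocks of size at most $\sqrt n$, but the oracle is the same for every graph. A list of summaries with $Z$ elements in total contains at most $Z$ candidate quotients, one reachable from each element. Succeeding with constant probability on every graph therefore requires $Z=2^{\Omega(\log^2n)}$. This matches our algorithm up to the constant in the exponent.

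Likewise, fewer than $2^{d^2/16+1}$ programs have length at most $d^2/16$. Some graph in the family therefore has $\beta_G(d^2/16)>\sqrt n$, although a retriever of constant size achieves recall $n^{-1/4}$. The term $C\log^2n$ in Theorem B.1 cannot be replaced by $o(\log^2n)$.
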